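# The optimal constant factor of non-averaging stochastic mirror descent is of order κ ln κ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-averaging iterate of randomized block stochastic mirror descent on strongly convex problems. Majlesinasab, Yousefian and Pourhabib gave a self-tuned stepsize rule that minimizes an upper bound on its error. Their mean squared error bound is proportional to $\kappa^2/T$, where $\kappa$ is the condition number of the Bregman geometry. We show that (i) for any number of blocks, any sampling distribution and any admissible initial stepsize, $\kappa^2$ can be replaced by $O(\kappa\ln\kappa)$; (ii) for one block, the smallest worst-case constant factor over all predetermined stepsize sequences is $(1+o(1))\,\kappa\ln\kappa/(2+2\alpha)$, where $\alpha\in[0,1]$ is the symmetry coefficient of the divergence; (iii) a modified self-tuned rule attains this value, while the original rule loses a factor of two. For the Bregman error, the original rule attains the exact optimal worst-case constant for every $\kappa$.

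## I. Introduction

This note concerns the problem
$$\underset{\beta\in\mathscr B}{\text{minimize}}\quad F(\beta):=\mathsf E[f(\beta,\xi)],\tag{SO}$$
where $\mathscr B=\prod_{i=1}^l\mathscr B_i$, each $\mathscr B_i\subset\mathbb R^{n_i}$ is nonempty, compact and convex, and $F$ is $\mu_F$-strongly convex. Standard methods for (SO) are stochastic mirror descent (SMD) [2] and its randomized block variant (RBSMD) [3].

To describe what is known, let $l=1$. Let $C^2$ bound the second moment of the sampled subgradients, and let $\kappa=\mathfrak L_\omega/\mu_\omega$ be the condition number of the distance generating function. The *constant factor* is the mean squared error after $T$ steps, measured in units of $C^2/(\mu_F^2T)$.

With averaging, the constant factor is $O(\kappa)$ [3], [4]. For the iterate itself, Majlesinasab, Yousefian and Pourhabib [1] extended the self-tuned stepsizes of [5] and obtained $\kappa^2$. Their main theorem treats the rule $\eta_{t+1}=\eta_t(1-\mu_F\eta_t/\mathfrak L_\omega)$ with $l=1$. It gives almost sure convergence and shows that, for small enough $\eta_0$, the rule minimizes a particular upper bound on the Bregman error. This leaves open whether the error itself is minimized, and whether $\kappa^2$ is the right order.

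Much of the other work on the last iterate concerns function values. There, standard stepsizes lose a factor $\ln T$ [6], [7], which can be removed when $T$ is known [8], [9]. Kornowski and Shamir [10] and de Feo [11] proved that a logarithmic loss is unavoidable for horizon-free stepsizes in the convex and strongly convex cases, respectively. Exact Euclidean bounds for smooth and composite problems appear in [12], [13]. For SMD, the function value bound of Liu and Zhou [14] yields the constant factor $O(\kappa\ln T)$. To our knowledge, the best available guarantee is therefore $O(\kappa\min\{\kappa,\ln T\})$, which is again of order $\kappa^2$ for large $T$. The lower bounds on the mean squared error in [15] concern the Euclidean method, where $\kappa=1$. Our contributions are as follows.

*(1) A smaller constant factor:* We prove the bound $O(\kappa\ln\kappa)$ for a family of self-tuned rules that includes the rule of [1] (Proposition 1). It covers smooth and nonsmooth problems, any number of blocks and any sampling distribution. The initial stepsize affects only a lower-order term.

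*(2) Lower bounds for arbitrary stepsizes:* For $l=1$, we prove a matching lower bound, including the leading coefficient, for every deterministic positive stepsize sequence, monotone or not (Lemma 4 and Proposition 2).

*(3) Optimal unifying stepsizes:* We determine which self-tuned rule minimizes the worst-case error (Theorem 1). For the Bregman error it is the rule of [1]. For the mean squared error and large $\kappa$, the steps should be about half as long.

We borrow several ideas. A Moreau envelope with a shrinking parameter was used for Euclidean last-iterate bounds by Grimmer and Shen [12] and, as a potential, by Condat and Richtárik [13]. It is related to the moving comparison points of [6], [9]. Bregman envelopes with a fixed parameter were applied to SMD in [16], and the symmetry coefficient comes from [17]. Lemma 4 follows the record-time argument of [11]. Maxima of affine functions with one new coordinate per step appear in [7].

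Section II contains the results, Section III concludes, and the Appendix proves an elementary lemma on the stepsizes.

**Notation.** Block $i$ of $x$ is $x^i$. It carries a norm $\|\cdot\|_i$ with dual $\|\cdot\|_{*i}$, and $\|x\|^2=\sum_i\|x^i\|_i^2$. We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $[\cdot]_+$ for the coordinatewise positive part. Vector inequalities are coordinatewise.

## II. Constant factors of self-tuned randomized block SMD

Let $\omega_i$ be continuously differentiable, and set
$$D_i(x,z)=\omega_i(z)-\omega_i(x)-\langle\nabla\omega_i(x),z-x\rangle .$$
As in [1], we assume that $\frac{\mu_{\omega_i}}2\|x-z\|_i^2\le D_i(x,z)\le\frac{\mathfrak L_{\omega_i}}2\|x-z\|_i^2$ on $\mathscr B_i$, with $\mu_{\omega_i}>0$.

The method starts at a deterministic $\beta_0\in\mathscr B$. At step $t$ it draws a sample $\xi_t$ and an index $i_t$ with $\mathrm{Prob}(i_t=i)=p_i>0$, independently of each other and of the history $\mathcal F_t$. It changes only block $i=i_t$:
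$$\beta_{t+1}^{i}=\operatorname*{argmin}_{z\in\mathscr B_i}\big\{\eta_t\langle\tilde g_i(\beta_t,\xi_t),z\rangle+D_i(\beta_t^i,z)\big\}.\tag{RBSMD}$$
Here $\tilde g(x,\xi)$ is a gradient or subgradient of $f(\cdot,\xi)$ at $x$, and the stepsizes $\eta_t>0$ are deterministic.

We use the error function $\mathcal L(x,z)=\sum_ip_i^{-1}D_i(x^i,z^i)$ of [1]. Fix $0<a\le\min_i\mu_{\omega_i}/p_i$ and $b\ge\max_i\mathfrak L_{\omega_i}/p_i$, and choose $\alpha\in[0,1]$ so that on $\mathscr B$
$$\tfrac a2\|x-z\|^2\le\mathcal L(x,z)\le\tfrac b2\|x-z\|^2,\qquad \mathcal L(z,x)\ge\alpha\,\mathcal L(x,z).\tag{1}$$
The choice $\alpha=0$ is always valid, and $\alpha=1$ is valid for quadratic $\omega_i$.

**Assumption 1.** For all $x,z\in\mathscr B$ and all $i$, we have $\mathsf E\|\tilde g_i(x,\xi)\|_{*i}^2\le C_i^2$, and $\mathbf g(x)=\mathsf E[\tilde g(x,\xi)]$ satisfies
$$F(z)\ge F(x)+\langle\mathbf g(x),z-x\rangle+\tfrac{\mu_F}2\|z-x\|^2.\tag{2}$$

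**Remark 1.** This covers all three cases of [1, Theorem 1]. In the two differentiable cases, where the noise in block $i$ has second moment at most $\nu_i^2$, take $C_i=\nu_i+\max_{\mathscr B}\|\nabla_iF\|_{*i}$. Our stepsizes do not use $C_i$ or $\alpha$.

Throughout, let
$$\kappa=\frac ba,\qquad S=\sum_{i=1}^l\frac{C_i^2}{\mu_{\omega_i}},\qquad\theta=\frac{2\mu_F}b,\qquad A=\frac{1+\alpha}\theta.$$
By Assumption 1, $F$ is Lipschitz on $\mathscr B$ and, for $s\in[0,1]$,
$$F(z+s(x-z))\le(1-s)F(z)+sF(x)-\tfrac{\mu_F}2s(1-s)\|x-z\|^2.\tag{3}$$
Hence $F$ has a unique minimizer $\beta^*$, and
$$F(x)-F(\beta^*)\ge\tfrac{\mu_F}2\|x-\beta^*\|^2,\qquad\langle\mathbf g(x),x-\beta^*\rangle\ge\mu_F\|x-\beta^*\|^2.\tag{4}$$

### A. Upper bounds for self-tuned stepsizes

We begin with the usual one-step inequality (cf. [1], [3]).

**Lemma 1.** *For every $\mathcal F_t$-measurable $z\in\mathscr B$,*
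$$\mathsf E[\mathcal L(\beta_{t+1},z)\mid\mathcal F_t]\le\mathcal L(\beta_t,z)-\eta_t\langle\mathbf g(\beta_t),\beta_t-z\rangle+\tfrac12S\eta_t^2.$$

*Proof.* For $i=i_t$, the optimality condition of the update and Young's inequality give
$$\begin{aligned}D_i(\beta_{t+1}^i,z^i)-D_i(\beta_t^i,z^i)&\le\eta_t\langle\tilde g_i,z^i-\beta_{t+1}^i\rangle-D_i(\beta_t^i,\beta_{t+1}^i)\\&\le\eta_t\langle\tilde g_i,z^i-\beta_t^i\rangle+\frac{\eta_t^2\|\tilde g_i\|_{*i}^2}{2\mu_{\omega_i}}.\end{aligned}$$
Divide by $p_i$ and average over $i_t$ and $\xi_t$. ∎

The analysis in [1] takes $z=\beta^*$ and then converts $\mathcal L$ into a squared norm, which can cost a factor $\kappa$. We take $z$ to be a proximal point of $\beta_t$ instead.

**Lemma 2.** *Let $\lambda_0,\dots,\lambda_T>0$ satisfy $(1-\theta\eta_t)(\lambda_t+A)\le\lambda_{t+1}+A$ for $t<T$. Then*
$$\mathsf E\|\beta_T-\beta^*\|^2\le\Big(\frac1{\mu_F}+\frac{\lambda_T}a\Big)\Big(\frac{2\mathcal L(\beta_0,\beta^*)}{\lambda_0}+S\sum_{t=1}^T\frac{\eta_{t-1}^2}{\lambda_t}\Big).\tag{5}$$

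*Proof.* For $\lambda>0$ and $x\in\mathscr B$, define
$$M_\lambda(x)=\min_{z\in\mathscr B}\{F(z)-F(\beta^*)+\mathcal L(x,z)/\lambda\}.$$
The minimizer $z$ is unique, and hence continuous in $x$ by compactness. The derivative of $s\mapsto\mathcal L(x,z+s(x-z))$ at $0$ is $-\mathcal L(x,z)-\mathcal L(z,x)$. Compare $z$ with $z+s(x-z)$, use (3), and let $s\downarrow0$. This gives
$$F(x)-F(z)\ge\tfrac{\mu_F}2\|x-z\|^2+\frac{\mathcal L(x,z)+\mathcal L(z,x)}\lambda.$$
By (2) and (1), it follows that
$$\langle\mathbf g(x),x-z\rangle\ge\Big(\theta+\frac{1+\alpha}\lambda\Big)\mathcal L(x,z).$$
Take $x=\beta_t$ and $\lambda=\lambda_t$, and use this $z$ as a candidate in $M_{\lambda_{t+1}}(\beta_{t+1})$. By Lemma 1,
$$\mathsf E[M_{\lambda_{t+1}}(\beta_{t+1})\mid\mathcal F_t]\le F(z)-F(\beta^*)+\frac{(1-\theta\eta_t)\lambda_t-(1+\alpha)\eta_t}{\lambda_{t+1}}\cdot\frac{\mathcal L(\beta_t,z)}{\lambda_t}+\frac{S\eta_t^2}{2\lambda_{t+1}}.$$
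The hypothesis says that the first fraction is at most $1$. The right-hand side is thus at most $M_{\lambda_t}(\beta_t)+S\eta_t^2/(2\lambda_{t+1})$. Take expectations, sum over $t$, and use $M_{\lambda_0}(\beta_0)\le\mathcal L(\beta_0,\beta^*)/\lambda_0$.

Finally, the triangle and Cauchy–Schwarz inequalities, with (1) and (4), give
$$\|x-\beta^*\|^2\le\Big(\frac1{\mu_F}+\frac\lambda a\Big)\Big(\mu_F\|z-\beta^*\|^2+\frac a\lambda\|x-z\|^2\Big)\le2\Big(\frac1{\mu_F}+\frac\lambda a\Big)M_\lambda(x).$$
Apply this with $x=\beta_T$ and $\lambda=\lambda_T$. ∎

For $r\in(1,2]$, consider the self-tuned rule
$$\eta_{t+1}=\eta_t(1-\gamma\eta_t),\qquad\gamma=\frac\theta r,\qquad0<\eta_0\le\frac1{2\gamma}.\tag{ST}$$
The rule of [1] is the case $r=2$. The next lemma is proved in the Appendix.

**Lemma 3.** *Under (ST), the following hold.*

*(a) $\eta_t/2\le\eta_{t+1}<\eta_t$, $\;1/\eta_t\ge1/\eta_0+\gamma t$, and $t\eta_t\to1/\gamma$.*

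*(b) $0\le1-\theta\eta_t\le(\eta_{t+1}/\eta_t)^r$.*

*(c) For $\lambda>0$, the numbers $\lambda_t=(\lambda+A)(\eta_t/\eta_T)^r-A$ satisfy the hypothesis of Lemma 2, and*
$$\sum_{t=0}^{T-1}\frac{\eta_t^2}{\lambda_t}\le\frac{\eta_T}{1+\alpha}\Big(\ln\Big(1+\frac A\lambda\Big)+\frac r{r-1}\Big).$$

**Proposition 1.** *Let Assumption 1 hold, and run (RBSMD) with (ST).*

*(a) $\beta_t\to\beta^*$ almost surely, and*
$$\mathsf E\mathcal L(\beta_T,\beta^*)\le\frac{S\eta_T}{2(r-1)\gamma}+\Big(\frac{\eta_T}{\eta_0}\Big)^r\mathcal L(\beta_0,\beta^*).$$

*(b) For all $T\ge1$,*
$$\mathsf E\|\beta_T-\beta^*\|^2\le\Big(8\ln(1+\kappa)+\frac{8r}{r-1}+\frac{2\kappa}T\Big)\frac{bS}{\mu_F^2T}+\frac{4\|\beta_0-\beta^*\|^2}{(\gamma\eta_0T)^r}.$$

*(c) For every $m>0$,*
$$\limsup_{T\to\infty}T\,\mathsf E\|\beta_T-\beta^*\|^2\le\frac r{2(1+\alpha)}\Big(1+\frac1m\Big)\Big(\ln(1+m\kappa)+\frac r{r-1}\Big)\frac{bS}{\mu_F^2}.$$

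*Proof.* (a) Let $e_t=\mathsf E\mathcal L(\beta_t,\beta^*)$. Lemma 1, (1) and (4) give $e_{t+1}\le(1-\theta\eta_t)e_t+S\eta_t^2/2$. Also, $\eta_{t+1}=(1-\theta\eta_t)\eta_t+(r-1)\gamma\eta_t^2$. Hence $e_t'=e_t-S\eta_t/(2(r-1)\gamma)$ satisfies $e'_{t+1}\le(1-\theta\eta_t)e'_t$, and Lemma 3(b) gives the bound.

Since $\eta_t^2=(\eta_t-\eta_{t+1})/\gamma$, the process $\mathcal L(\beta_t,\beta^*)+S\eta_t/(2\gamma)$ is a nonnegative supermartingale. Its mean tends to zero, so it tends to zero almost surely.

(b) Use (5) and Lemma 3(c) with $\lambda=a/\mu_F$. The first factor in (5) is $2/\mu_F$, and $A/\lambda\le\kappa$. By Lemma 3(a), $\eta_{t-1}\le2\eta_t$ and $\eta_T\le\eta_{T-1}\le b/(\mu_FT)$. Separating the term $t=T$, we get
$$\sum_{t=1}^T\frac{\eta_{t-1}^2}{\lambda_t}\le\frac{4b}{\mu_FT}\Big(\ln(1+\kappa)+\frac r{r-1}\Big)+\frac{b\kappa}{\mu_FT^2}.$$
For the initial term, use $2\mathcal L(\beta_0,\beta^*)\le b\|\beta_0-\beta^*\|^2$ and
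$$\lambda_0\ge A\big((1+\gamma\eta_0T)^r-1\big)\ge\frac b{2\mu_F}(\gamma\eta_0T)^r.$$

(c) Take $\lambda=a/(m\mu_F)$, so that $A/\lambda\le m\kappa$, and fix $t_0$. Since $\lambda_t\ge\lambda(\eta_t/\eta_T)^r$, the initial term of (5) and the terms with $t\le t_0$ are $O(T^{-r})$. The term $t=T$ is $O(T^{-2})$. The remaining terms satisfy $\eta_{t-1}\le\eta_t/(1-\gamma\eta_{t_0})$. Apply Lemma 3(c) and $T\eta_T\to rb/(2\mu_F)$, and then let $t_0\to\infty$. ∎

**Comparison 1.** Take $r=2$, $a=\min_i\mu_{\omega_i}/\max_ip_i$ and $b=\max_i\mathfrak L_{\omega_i}/\min_ip_i$. Then (ST) is the recursion of [1, Proposition 1], whose bound is $\kappa\cdot bS/(\mu_F^2T)$. For $T\ge\kappa$, part (b) replaces this multiplier $\kappa$ by $O(1+\ln\kappa)$, up to an initial term of order $T^{-2}$. For example, when $\kappa=1000$, part (c) with $m=8$ lowers the asymptotic multiplier from $1000$ to $12.4$, and to $6.2$ for quadratic $\omega_i$. The gain also applies to Euclidean blocks with nonuniform sampling, where $\kappa=\max_ip_i/\min_ip_i$.

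### B. Lower bounds for arbitrary stepsizes

From now on $l=1$, as in [1, Theorem 1]. After rescaling $f$, $\omega$ and the stepsizes, we may take $\mu_F=\mu_\omega=a=1$ and $\mathfrak L_\omega=b=\kappa$. Let $\mathscr P(\kappa,\alpha)$ be the class of all instances satisfying (1) and Assumption 1 with these parameters. An instance specifies the dimension, the norm, $\mathscr B$, $\omega$, the sampling model, $\beta_0$, and $C=C_1>0$. For a sequence $\eta=(\eta_t)_{t\ge0}$, define
$$\mathcal E_T(\eta)=\sup_{\mathscr P(\kappa,\alpha)}\frac{\mathsf E\|\beta_T-\beta^*\|^2}{C^2},\qquad\mathcal D_T(\eta)=\sup_{\mathscr P(\kappa,\alpha)}\frac{\mathsf E D_\omega(\beta_T,\beta^*)}{C^2}.$$
By (1), $\mathcal E_T\le2\mathcal D_T$. We first show that a sequence achieving the rate $1/T$ cannot be too small.

**Lemma 4.** *Suppose $\mathcal E_T(\eta)=O(1/T)$. Then $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Moreover, for each $c\in(0,\kappa/2)$, infinitely many $T$ satisfy*
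$$\sum_{s=t}^{T-1}\eta_s\ge\frac{c(T-t)}T\qquad\text{for all }T/2\le t<T.\tag{6}$$

*Proof.* Work on $[-1,1]$. First take $\omega(x)=x^2/2$ and $f(x,\xi)=x^2/2+\xi x$, with $\xi$ a uniform sign. For at least one sign, $|(1-\eta_t)\beta_t-\eta_t\xi|\ge\eta_t$. Thus $\mathsf E\beta_{t+1}^2\ge\frac12\min\{\eta_t^2,1\}$, and so $\eta_t\to0$.

Next choose $1<\chi<\chi'<\kappa/(2c)$ with $\chi\eta_t\ne\kappa$ for all $t$. Take $\omega(x)=\kappa x^2/2$, $f=\chi x^2/2$ and $\beta_0=1$. No iterate vanishes, and for large $t$,
$$|\beta_{t+1}|=(1-\chi\eta_t/\kappa)|\beta_t|\ge e^{-\chi'\eta_t/\kappa}|\beta_t|.$$
Put $\tau_T=\sum_{t<T}\eta_t$. Since $\beta_T^2=O(1/T)$, we get $\tau_T\ge\frac\kappa{2\chi'}\ln T-O(1)$. Hence $\tau_T-c\ln T\to\infty$, and this sequence equals its running maximum infinitely often. At such times, $\tau_T-\tau_t\ge c\ln(T/t)\ge c(T-t)/T$. ∎

The next lemma is the main tool. It shows that a convex objective can exert prescribed forces on a fixed number of coordinates, provided the work done at step $t$ is at most $C^2\eta_t^2/2$. We use the scale $C^2\approx T$.

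Fix $\varsigma>0$ and a symmetric positive definite $J\times J$ matrix $G$ with nonnegative entries, and write $\|y\|_G^2=y^\top Gy$. Fix also $\phi(y)=\sum_j\phi_j(y^j)$, where each $\phi_j'$ is an increasing bi-Lipschitz bijection of $\mathbb R$ with $\phi_j'(0)=0$. Assume that
$$\tfrac12\|y-z\|_G^2\le D_\phi(y,z)\le\tfrac\kappa2\|y-z\|_G^2,\qquad D_\phi(z,y)\ge\alpha D_\phi(y,z).\tag{7}$$

**Lemma 5.** *For each $T$ in an infinite set, let $\pi_0,\dots,\pi_{T-1}\in\mathbb R_+^J$ and $h_0,\dots,h_{T-1}\ge0$ be given, possibly depending on $T$. Define*
$$y_0=0,\qquad\nabla\phi(y_{t+1})=[\nabla\phi(y_t)-\eta_tGy_t+\pi_t]_+.\tag{8}$$
*Suppose that, as $T\to\infty$ in this set,*
$$\langle\pi_t,y_t+\varsigma\mathbf 1\rangle\le h_t\le\tfrac12T\eta_t^2,\qquad\max_th_t\to0,\qquad\sum_th_t=O(1).\tag{9}$$
*Then $T\mathcal E_T(\eta)\ge\|y_T\|_G^2-o(1)$ and $T\mathcal D_T(\eta)\ge D_\phi(y_T,0)-o(1)$.*

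*Proof.* Put $\bar q=\max_th_t+1/T$ and $q_t=\min\{\bar q,T\eta_t^2/2\}$. Then $\bar q\to0$, $q_t>0$ and $q_t\ge h_t$. Write $Q_{s,t}=\sum_{k=s}^{t-1}q_k$.

Since $y_t\ge0$ and $Gy_t\ge0$, we have $\nabla\phi(y_{t+1})\le\nabla\phi(y_t)+\pi_t$ and $\langle\pi_t,\mathbf 1\rangle\le h_t/\varsigma$. The inverses of the $\phi_j'$ are increasing and Lipschitz. Hence there are $R,K>0$, independent of $T$, such that $y_t\in[0,R]^J$ for all $t\le T$ and
$$\langle\pi_t,y_t-y_s\rangle\le Kq_tQ_{s,t}\quad(s<t),\qquad\langle\pi_t,y_t\rangle\le(1-\nu)q_t,\quad\nu=\frac\varsigma{R+\varsigma}.\tag{10}$$

*Step 1: an auxiliary walk on a sphere.* Let $\mathbf e_0,\dots,\mathbf e_T$ be the standard basis of $\mathbb R^{T+1}$, and let $\rho_t=1-q_t/\bar q\in[0,1)$. Define
$$w_0=\sqrt{\bar q}\,\mathbf e_0,\qquad w_{t+1}=\rho_tw_t+\sqrt{\bar q(1-\rho_t^2)}\,\mathbf e_{t+1}.$$
Then $\langle w_s,w_t\rangle=\bar q\prod_{k=s}^{t-1}\rho_k$ for $s\le t$. Consequently,
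$$|w_t-w_{t+1}|^2=2q_t,\qquad\langle w_t-w_{t+1},w_t\rangle=q_t,\qquad\langle w_t-w_{t+1},w_s\rangle\le0\quad(s>t).\tag{11}$$
For $s<t$, the inequalities $1-u\le e^{-u}\le1/(1+u)$ give
$$\langle w_t-w_{t+1},w_t-w_s\rangle=q_t\Big(1-\prod_{k=s}^{t-1}\rho_k\Big)\ge\frac{q_tQ_{s,t}}{Q_{s,t}+\bar q}.\tag{12}$$

*Step 2: strict separation.* Set $x_t=(y_t,w_t)$ and $\mathbf n_t=\eta_t^{-1}(-\pi_t,\,w_t-w_{t+1})$. Take $T$ so large that $K\bar q<\nu$. We claim that
$$\langle\mathbf n_t,x_t\rangle>0,\qquad\langle\mathbf n_t,x_t-x_s\rangle>0\quad(s\ne t).\tag{13}$$
By (10), (11) and $\langle\pi_t,y_s\rangle\ge0$, the first quantity is at least $\nu q_t/\eta_t$, and so is the second when $s>t$.

For $s<t$, write $Q=Q_{s,t}>0$. By (10) and (12), it suffices to show that
$$\frac Q{Q+\bar q}>\min\{KQ,\,1-\nu\}.$$
If $K(Q+\bar q)<1$, the left side exceeds $KQ$. Otherwise it is at least $1-K\bar q>1-\nu$. This proves (13).

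*Step 3: the instance.* Choose $0<\iota<\min_{t<T}\langle\mathbf n_t,x_t\rangle$ and put
$$H_0(x)=\max\Big\{-\iota,\ \max_{t<T}\langle\mathbf n_t,x-x_t\rangle\Big\}.$$
By (13), $H_0$ is constant near $0$, and it is affine with gradient $\mathbf n_t$ near $x_t$ for each $t<T$. Convolve it with a smooth probability density supported in a sufficiently small ball about $0$. The result is a smooth convex function $H$ with $\nabla H(0)=0$ and $\nabla H(x_t)=\mathbf n_t$. All its gradients lie in the convex hull of $0$ and the $\mathbf n_t$.

Use the norm $\|(y,w)\|^2=\|y\|_G^2+|w|^2$, and set
$$\mathscr B=[0,R]^J\times\{|w|^2\le\bar q\},\qquad\omega(y,w)=\phi(y)+\tfrac12|w|^2,\qquad\beta_0=x_0.$$
Let $\xi$ be Bernoulli with mean $\zeta=\sqrt{\bar q}/T$, and define
$$f(x,\xi)=\tfrac12\|y\|_G^2+\frac\xi{2\zeta}|w|^2+H(x).$$
Then $F=\frac12\|\cdot\|^2+H$ is $1$-strongly convex and $\beta^*=0$. Condition (1) follows from (7).

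We have $|w_t-w_{t+1}|\le\eta_t\sqrt T$ and $h_t\le q_t\le\eta_t\sqrt{T\bar q/2}$. Therefore $\max_t\|\mathbf n_t\|_*\le(1+o(1))\sqrt T$. Uniformly on $\mathscr B$,
$$\big(\mathsf E\|\nabla f(x,\xi)\|_*^2\big)^{1/2}\le\|y\|_G+\sqrt{\bar q/\zeta}+\max_t\|\mathbf n_t\|_*\le(1+o(1))\sqrt T.$$
So the instance belongs to $\mathscr P(\kappa,\alpha)$ with $C^2=(1+o(1))T$.

With probability at least $1-\sqrt{\bar q}$, all of $\xi_0,\dots,\xi_{T-1}$ vanish. On this event the sampled gradient at $x_t$ is $(Gy_t,0)+\mathbf n_t$. By (8), the mirror step then maps $x_t$ to $x_{t+1}$, and so $\beta_T=x_T$. Since $y_T$ is bounded, both conclusions follow. ∎

We now choose the forces. We raise about $\ln\kappa$ coordinates one after another, on geometrically shrinking time intervals. Each is pushed just far enough in the dual space to remain large until time $T$. The norm will register the sum of these coordinates.

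**Proposition 2.** *For every $\alpha\in[0,1]$ and $\varepsilon\in(0,1)$ there is $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $c\ge\kappa/4$ and $\eta_t\to0$, and let (6) hold for all $T$ in an infinite set $\mathcal T$. Then*
$$\liminf_{T\in\mathcal T,\ T\to\infty}T\mathcal E_T(\eta)\ge(1-\varepsilon)\frac{c\ln\kappa}{1+\alpha}.$$

*Proof.* The class $\mathscr P(\kappa,0)$ contains $\mathscr P(\kappa,\alpha')$ for arbitrarily small $\alpha'>0$, so we may assume $\alpha>0$. Fix $\delta\in(0,1)$ and put
$$N=\frac2{\alpha\delta^2},\qquad W=\frac{(1-\delta)^2\delta c}{4(1+\alpha)},\qquad\sigma_j=(1-\delta)^{j-1}\frac\kappa{\ln^2\kappa}.$$
Let $J$ be the largest index with $\sigma_J\ge\ln^2\kappa$. Then $J\sim\ln\kappa/|\ln(1-\delta)|$ as $\kappa\to\infty$. For $1\le j\le J$, let
$$v_j=\sqrt{\frac W{j+N}},\qquad m_j=\frac{2\sigma_j\sqrt{W(j+N)}}{1-\delta}.$$
Below, $\kappa$ is fixed and large in terms of $\alpha$ and $\delta$ only, and $T\to\infty$ in $\mathcal T$.

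*Step 1: the geometry.* Let $G=I+\mathbf 1\mathbf 1^\top$ and $\psi(u)=\min\{u/\alpha,\ 1+\alpha(u-\alpha)\}$. Note that
$$\psi(\alpha)=1,\qquad\psi(1+\alpha)=1+\alpha,\qquad\int_0^{1+\alpha}\psi(u)\,du=1+\alpha.$$
Define $\phi_j$ by $(\phi_j')^{-1}(u)=v_j\psi(u/m_j)$. The slopes of $\phi_j'$ are $\alpha m_j/v_j$ and $m_j/(\alpha v_j)$, where
$$\frac{m_j}{v_j}=\frac{2\sigma_j(j+N)}{1-\delta}.$$
These slopes are at least $2\alpha\ln^2\kappa$ and at most $O(\kappa/\ln\kappa)$. For large $\kappa$ they lie in $[J+1,\kappa]$. Since $I\preceq G\preceq(J+1)I$, the first part of (7) holds.

For the second part, take scalars $y\ne z$ and write
$$D_{\phi_j}(z,y)-\alpha D_{\phi_j}(y,z)=(z-y)^2\int_0^1\big((1+\alpha)s-\alpha\big)\,\phi_j''(y+s(z-y))\,ds.$$
The positive and negative parts of $(1+\alpha)s-\alpha$ have integrals $1/(2+2\alpha)$ and $\alpha^2/(2+2\alpha)$. The smaller slope of $\phi_j'$ is $\alpha^2$ times the larger one. Hence the integral is nonnegative.

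*Step 2: the time intervals.* Let $\hat h_t=[c\eta_t-c^2/(2T)]_+$, which is at most $T\eta_t^2/2$, and let $Z_t=\sum_{s=t}^{T-1}\hat h_s$. By (6),
$$Z_t\ge\frac c2\sum_{s=t}^{T-1}\eta_s\qquad(T/2\le t\le T).$$
In particular, $Z_{\lceil T/2\rceil}\ge c^2/6>c\sigma_1/2$ for large $\kappa$ and $T$.

For $1\le j\le J+1$, let $t_j$ be the first $t\ge T/2$ with $Z_t\le c\sigma_j/2$. Since $\max_{t\ge T/2}\hat h_t\to0$, we have $Z_{t_j}=c\sigma_j/2-o(1)$. Set $h_t=\hat h_t$ for $t\ge t_1$ and $h_t=0$ otherwise. Then $\max_th_t\to0$, $\sum_th_t\le c\sigma_1/2$, and
$$\sum_{t=t_j}^{T-1}\eta_t\le\sigma_j,\qquad\sum_{t=t_j}^{t_{j+1}-1}h_t=\frac{\delta c\sigma_j}2+o(1).\tag{14}$$

*Step 3: the forces.* Put $\varsigma=\delta v_J$ and $\Psi_j(u)=\int_0^u(v_j\psi(s/m_j)+\varsigma)\,ds$. This function is convex and strictly increasing on $[0,\infty)$, and
$$\Psi_j((1+\alpha)m_j)=(1+\alpha)m_j(v_j+\varsigma)\le(1-\delta^2)\frac{\delta c\sigma_j}2.\tag{15}$$
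For $t_j\le t<t_{j+1}$, define $u^j_{t_j}=0$ and $u^j_{t+1}\ge0$ by
$$\Psi_j(u^j_{t+1})=\min\big\{\Psi_j(u^j_t)+h_t,\ \Psi_j((1+\alpha)m_j)\big\},$$
and set $\pi_t^j=u^j_{t+1}-u^j_t$. All other entries of the $\pi_t$ are zero. By (14) and (15), for large $T$,
$$\sum_{t=t_j}^{t_{j+1}-1}\pi_t^j=(1+\alpha)m_j.\tag{16}$$
In the $j$th interval, (8) gives $\phi_j'(y_t^j)\le u_t^j$, that is, $y_t^j+\varsigma\le\Psi_j'(u_t^j)$. By convexity of $\Psi_j$, we get $\pi_t^j(y_t^j+\varsigma)\le h_t$. Thus (9) holds. Moreover,
$$y_t^j=0\quad(t\le t_j),\qquad y_t^j\le(1+\alpha)v_j\le2\sqrt{W/N}\quad(t\le T).\tag{17}$$

*Step 4: the final position.* Let $U_j=\sum_{i\le j}y_T^i$ and $V_j=\sum_{i\le j}v_i$. We prove $U_j\ge V_j$ by induction, starting from $U_0=V_0=0$. Put
$$\Delta_j=\max_k\sum_{t=t_j}^{T-1}\eta_t(Gy_t)^k,\qquad\text{where }(Gy_t)^k=y_t^k+\sum_iy_t^i.$$
By (8), no coordinate of $\nabla\phi(y_t)$ loses more than $\Delta_j$ after time $t_j$. For $i<j$ and $t\ge t_j$, it follows that
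$$y_t^i\le y_T^i+\frac{v_i\Delta_j}{\alpha m_i}\le y_T^i+\frac{\Delta_j}{2\alpha N\sigma_i}.$$
We use this for the indices $i<j$, and (17) for the indices $i\ge j$ and for $y_t^k$. With (14), we obtain
$$\begin{aligned}\Delta_j&\le\sigma_jU_{j-1}+\frac{\Delta_j}{2\alpha N}\sum_{i<j}\frac{\sigma_j}{\sigma_i}+2\sqrt{\frac WN}\Big(\sigma_j+\sum_{i\ge j}\sigma_i\Big)\\&\le\sigma_jU_{j-1}+\delta\Delta_j+2\sigma_j\sqrt{WN}.\end{aligned}\tag{18}$$
The last line uses $\sum_{i<j}\sigma_j/\sigma_i\le1/\delta$, $\sum_{i\ge j}\sigma_i\le\sigma_j/\delta$, and the choice of $N$.

If $U_{j-1}\ge V_j$, then $U_j\ge V_j$. Otherwise,
$$U_{j-1}<V_j\le2\sqrt{W(j+N)}-2\sqrt{WN},$$
and (18) gives $\Delta_j\le m_j$. By (8) and (16), $\phi_j'(y_T^j)\ge(1+\alpha)m_j-\Delta_j\ge\alpha m_j$. This means $y_T^j\ge v_j$, so $U_j\ge V_{j-1}+v_j=V_j$. The induction is complete.

Since $\|y_T\|_G\ge U_J$, Lemma 5 yields $\liminf_{T\in\mathcal T}T\mathcal E_T\ge V_J^2$. As $\kappa\to\infty$, uniformly in $c$,
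$$V_J^2\sim4WJ\sim\frac{(1-\delta)^2\delta}{|\ln(1-\delta)|}\cdot\frac{c\ln\kappa}{1+\alpha}.$$
The first fraction tends to $1$ as $\delta\to0$. Choose $\delta$ small, and then $\kappa_0$ large. ∎

### C. Optimal unifying self-tuned stepsizes

We can now optimize the worst-case error itself. The infima below range over all deterministic positive sequences, which may depend on $\kappa$ and $\alpha$.

**Theorem 1.** *Fix $\alpha\in[0,1]$. The following hold for every initial stepsize allowed in (ST), with $o(1)$ referring to $\kappa\to\infty$.*

*(i) We have*
$$\inf_\eta\ \limsup_{T\to\infty}\ T\mathcal E_T(\eta)=(1+o(1))\,\frac{\kappa\ln\kappa}{2(1+\alpha)}.$$
*The rule (ST) with $r=1+(1+\ln\kappa)^{-1/2}$ attains this value up to a factor $1+o(1)$.*

*(ii) For (ST) with fixed $r\in(1,2]$, both the lower and the upper limit of $T\mathcal E_T$ equal $(1+o(1))\,r\kappa\ln\kappa/(2+2\alpha)$. In particular, the rule of [1] exceeds the optimum by a factor $2+o(1)$.*

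*(iii) For every $\kappa\ge1$,*
$$\inf_\eta\ \limsup_{T\to\infty}\ T\mathcal D_T(\eta)=\frac{\kappa^2}2,$$
*and (ST) with $r=2$ attains this value exactly.*

*Proof.* In $\mathscr P(\kappa,\alpha)$ we have $S=C^2$ and, by (4), $\mathcal L(\beta_0,\beta^*)\le\kappa C^2/2$. After division by $C^2$, the estimates in the proof of Proposition 1 are therefore uniform over the class. Part (c) with $m=1+\ln\kappa$ gives the upper bounds in (i) and (ii), since $r/(r-1)=o(\ln\kappa)$ in both cases. Part (a) with $r=2$ and $\gamma=1/\kappa$ gives the upper bound in (iii).

For the lower bound in (i), we may assume $\mathcal E_T=O(1/T)$. Combine Lemma 4 with Proposition 2, and let $c\uparrow\kappa/2$.

For (ii), we have $t\eta_t\to r\kappa/2$. Thus, for every $c<r\kappa/2$, condition (6) holds for all large $T$. Apply Proposition 2 and let $c\uparrow r\kappa/2$.

For the lower bound in (iii), we may assume $\mathcal D_T=O(1/T)$. By Lemma 4, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. We apply Lemma 5 with $J=1$, $G=1$ and $\phi(y)=\kappa y^2/2$.

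Fix $\delta\in(0,1/2)$ and $\varsigma>0$. Put $d_t=1-\eta_t/\kappa$ and $P_t=\prod_{s=t}^{T-1}d_s$. For large $T$, let $t_0$ be the largest index with $P_{t_0}\le\delta$. Then $t_0\to\infty$ with $T$, and eventually $P_t\ge\delta/2$ for all $t\ge t_0$. In particular, $\sum_{t=t_0}^{T-1}\eta_t\le\kappa\ln(2/\delta)$. Set $h_t=\pi_t=0$ for $t<t_0$, and otherwise
$$h_t=\Big[\frac{\kappa\eta_t}{P_t}-\frac{\kappa^2}{2TP_t^2}\Big]_+,\qquad\pi_t=\frac{h_t}{y_t+\varsigma}.$$
Since $h_t\le\min\{T\eta_t^2/2,\ 2\kappa\eta_t/\delta\}$, condition (9) holds.

Let $z_t=y_t+\varsigma$. For $t\ge t_0$, (8) gives $z_{t+1}\ge d_tz_t+h_t/(\kappa z_t)$, and hence $z_{t+1}^2\ge d_t^2(z_t^2+2h_t/\kappa)$. Using $\eta_tP_t=\kappa d_t(P_{t+1}-P_t)$, we obtain, as $T\to\infty$,
$$\frac\kappa2z_T^2\ge\sum_{t=t_0}^{T-1}h_tP_t^2\ge\kappa\sum_{t=t_0}^{T-1}\eta_tP_t-\frac{\kappa^2}2\ge\kappa^2\Big(\frac12-\delta\Big)-o(1).$$
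Thus $\liminf_Ty_T\ge\sqrt{\kappa(1-2\delta)}-\varsigma$. Lemma 5 gives $T\mathcal D_T\ge\kappa y_T^2/2-o(1)$. Letting $\delta,\varsigma\downarrow0$ completes the proof. ∎

**Comparison 2.** The averaging schemes of [3], [4] have constant factor $O(\kappa)$. By Theorem 1(i), no predetermined infinite stepsize sequence lets the non-averaging iterate match this order. The necessary loss relative to it is $\Theta(\ln\kappa)$, whereas the bounds of [1] and [14] allow a loss of order $\min\{\kappa,\ln T\}$.

**Remark 2.** The instances of Lemma 5 have infinitely differentiable convex sample functions and a norm induced by an inner product. Theorem 1 therefore remains true if $\mathscr P(\kappa,\alpha)$ is restricted to such problems. As usual for worst-case bounds, the instance depends on $T$ and on $\eta$. Its dimension is $T+O(\ln\kappa)$, and no uniform bound is imposed on the Lipschitz constant of $\nabla F$.

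## III. Concluding Remarks

For self-tuned RBSMD, the quadratic dependence on $\kappa$ in the mean squared error bound can be reduced to $\kappa\ln\kappa$. For one block, we identified the optimal leading coefficient over all predetermined stepsizes, and a one-parameter change of the self-tuned recursion attains it. The best parameter depends on the error measure: it is $r=2$ for the Bregman error, and it tends to $1$ for the mean squared error as $\kappa$ grows. Our lower bounds do not cover stepsizes chosen from the observed subgradients, and we have not determined the optimal coefficient for a prescribed block structure with $l>1$.

## IV. Appendix

**Proof of Lemma 3.** (a) By induction, $0<\gamma\eta_t\le1/2$, which gives the first claim. The other two follow by summing the identity
$$\frac1{\eta_{t+1}}-\frac1{\eta_t}=\frac\gamma{1-\gamma\eta_t},$$
whose right side is at least $\gamma$ and tends to $\gamma$.

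(b) We have $\theta\eta_t=r\gamma\eta_t\le1$. Bernoulli's inequality gives $1-r\gamma\eta_t\le(1-\gamma\eta_t)^r$.

(c) The hypothesis of Lemma 2 follows from (b), and $\lambda_t\ge\lambda_T=\lambda>0$. Since $\eta_t^2=(\eta_t-\eta_{t+1})/\gamma$ and the first integrand below is decreasing,
$$\sum_{t=0}^{T-1}\frac{\eta_t^2}{\lambda_t}\le\frac1\gamma\int_{\eta_T}^\infty\frac{ds}{(\lambda+A)(s/\eta_T)^r-A}=\frac{\eta_T}{1+\alpha}\int_0^1\frac{u^{-1/r}\,du}{1+\lambda/A-u}.$$
Here we substituted $u=(\eta_T/s)^r$ and used $r\gamma A=1+\alpha$. On $(0,1)$ we have $u^{-1/r}\le1+(1-u)u^{-1/r}$. The last integral is therefore at most
$$\int_0^1\frac{du}{1+\lambda/A-u}+\int_0^1u^{-1/r}\,du=\ln\Big(1+\frac A\lambda\Big)+\frac r{r-1}.\qquad∎$$
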